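\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\pf}{\noindent\underline{Proof:} }

\title{Repair of Positive Definiteness with Many Shifts:\\ Upper and Lower Bounds on the Number of Shifted Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to make a regular symmetric $N\times N$ matrix positive semi-definite by adding non-negative shifts on $m$ given diagonal blocks. The $p$-norm of the shifts is to be minimal, for fixed $1\le p<\infty$. The matrix is accessed only through products and through finite-precision solves with non-negative shifts.

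We give a randomized method that uses $k$ solves, up to a factor polynomial in $1/\varepsilon$ and in the logarithms of dimension and condition number. Its result is within a factor $1+\varepsilon$ of the best repair with $k$ non-zero shifts. For $k\ge m^{1/(2p+1)}$ it is within $1+\varepsilon$ of the best repair overall.

We also prove lower bounds for all randomized methods whose solves are accurate to polylogarithmically many bits. The count $k$ for $k$ shifts is optimal up to logarithms, for blocks and dimension polynomial in $k$. With polylogarithmically many solves, the worst-case approximation ratio $N^{1/p}$ of a single uniform shift can be improved only by logarithmic factors. A constant ratio for diagonal repair takes polynomially many solves, with an exponent between $1/(10p+5)$ and $1/(2p+1)$.
\end{abstract}

\subsubsection*{Brief Summary}
The method is Algorithm~\ref{algo:main}, and its guarantee is Theorem~\ref{thm:upper}. The lower bounds are Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}.

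\section{Introduction}
This paper asks how many shifted linear systems must be solved to repair a symmetric matrix that is not positive definite.

Neuenhofen \cite{Neu} showed that \emph{determining} positive definiteness takes a number of shifted solves that is polylogarithmic in the dimension $N$ and the condition number $\kappa$. His motivation was inertia correction, where the matrix must afterwards be \emph{repaired}. A small repair is desirable in several applications:
\begin{enumerate}
\item In Newton-type methods, every unnecessary shift moves the step away from the Newton step.
\item In optimal control, non-convexity may be confined to a few time stages out of very many. Only these stages should be regularized.
\item The diagonal repair of least trace is the dual of the semi-definite relaxation for minimizing an indefinite quadratic form over a box \cite{NRT}.
\end{enumerate}

\bigskip
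Two approaches are common. The first adds a multiple of the identity \cite{WB}. It is optimal in the spectral norm, but its trace can be $N$ times too large. The second is a modified Cholesky decomposition \cite{GM,FO}, which needs the entries of the matrix and chooses the shifts one after another.

The optimal repair solves a semi-definite program in the $m$ shifts. A cutting-plane method \cite{LSW}, with shift-and-invert iteration for separation, needs about $m$ solves. Interior-point methods \cite{GS,SZ} work with the entries of the matrix. Width-independent solvers \cite{PTZ,ALO} need few iterations, but they require the matrix to be \emph{negative} semi-definite. Subtracting a multiple of the identity to arrange this destroys the relative accuracy of the repair.

\bigskip
As in \cite{Neu}, we treat the linear solver as a black box and count its calls. Shifts are non-negative, and solves have polylogarithmically many correct bits. The size of a repair is its $p$-norm. Up to logarithmic factors, we prove the following.
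\begin{itemize}
\item To compete with the best repair that shifts $k$ blocks, $k$ solves are sufficient. They are also necessary, for blocks of size $\cO(k^4)$ and $N$ a large enough power of $k$.
\item For diagonal repair with $k\le N^{1/(2p+1)}$ solves, the best worst-case approximation ratio lies between $N^{1/p}/k^{10+5/p}$ and $N^{1/p}/k^{2+1/p}$.
\end{itemize}
Thus $N^{1/3}$ solves give nearly minimal trace, and $N^{1/5}$ solves give nearly minimal Frobenius norm. At the polylogarithmic cost of \cite{Neu}, no method has an essentially better guarantee than the uniform shift.

\bigskip
The key to the method is that a known repair can serve as the shift of a shift-and-invert transformation. Improving this repair then becomes an eigenvalue problem for a matrix with spectrum in $(0,2]$, whatever $\kappa$ is. This extends the one-sided bisection of \cite{Neu} from one shift to many. We treat the eigenvalue problem with sketched matrix multiplicative weights \cite{AK}; a related combination with a homotopy appears in \cite{JLM}. The inner iteration descends from reweighting methods for flows and regression \cite{CKMST,CMMP,AKPS}, and its thresholded update is closest to that of Ene and Vladu \cite{EV}. Regression corresponds to a matrix with one negative eigenvalue. We obtain the exponents of those works for arbitrary inertia. The counting argument for sparse repairs follows Clarkson \cite{Cla}.

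Lower bounds are known for matrix-vector products \cite{SER,DEM}, for proximal oracles \cite{ABJS}, and for path-following methods \cite{AGV}. They do not cover methods that choose shifts and right-hand sides freely. We use a chain of hidden vectors in the manner of Nemirovski \cite{Nem}. An ordinary chain is useless here, because one solve passes through all of it. We therefore bury each link among many random columns. Column sampling \cite{SS,KLMMS} then imitates a solve by a few local operations, and each of these uncovers at most one link.

\bigskip
Section~2 collects the preliminaries. Section~3 gives the method, Section~4 the lower bound, and Section~5 the conclusions.

\section{Preliminaries}
\paragraph{Problem statement}
The matrix $A=A\tp\in\R^{N\times N}$ is scaled so that its eigenvalues have absolute values in $[1,\kappa]$, where $\kappa$ is known. We are also given matrices $C_1,\dots,C_m\succeq0$ with $\sum_iC_i=I$, and we write $C(y)=\sum_iy_iC_i$. In \emph{block repair}, the $C_i$ project onto disjoint blocks of coordinates. In \emph{diagonal repair}, $m=N$ and $C(y)=\diag(y)$.

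A \emph{repair} is a vector $y\ge0$ with $A+C(y)\succeq0$. Fix $1\le p<\infty$. Let $\OPT$ be the least value of $\|y\|_p$ over all repairs. Let $\OPT_k$ be the least value over repairs with at most $k$ non-zero entries, or $\infty$ if there is none. A repair with positive entries gives a positive definite matrix after multiplication by any factor above $1$.

A \emph{query} is a product $Au$ or a \emph{$b$-bit solve}. In a solve, the method chooses $y\in[0,2^b]^m$ and $\|u\|_2\le1$. It receives a vector within distance $2^{-b}$ of $(A+C(y))^{-1}u$, provided that $\|(A+C(y))^{-1}\|\le2^b$. Otherwise the answer is arbitrary. A method must work for every solver that meets this specification. It may be randomized and adaptive, and all other computations are exact and free of charge.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle V,W\rangle=\tr(V\tp W)$. The orthogonal projector onto a subspace or coordinate set $X$ is $\Pi_X$. A Gaussian matrix has independent standard normal entries. The distance of two probability laws is their total variation distance.

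\subsection{Probabilistic tools}
\begin{lem}\label{lem:tools}
The following results are known.
\begin{enumerate}
\item[(a)] \cite{KW} For $Z\succ0$ of order $N$, power iteration with $\cO(\varepsilon^{-1}\log(N/\delta))$ products finds $\|Z\|$ to relative accuracy $\varepsilon$ with probability $1-\delta$.
\item[(b)] \cite{AT} For fixed $V$ and a Gaussian matrix $G$ with $r=\cO(\varepsilon^{-2}\log(2/\delta))$ columns, $\|VG\|_F^2/r$ equals $\|V\|_F^2$ to relative accuracy $\varepsilon$ with probability $1-\delta$.
\item[(c)] \cite{SS,Tro} Let $B=B_0+\sum_ia_ia_i\tp\succ0$ have order at most $N$, with $B_0\succeq0$. Keep $B_0$, and keep term $i$ independently with probability $q_i\ge\min\{1,c_1a_i\tp B^{-1}a_i\ln N\}$ and weight $1/q_i$. For an absolute constant $c_1$, the result lies between $B/2$ and $2B$ with probability at least $1-N^{-3}$.
\item[(d)] \cite[Theorem 1]{RWY} Let $K$ have at most $N$ columns and $n$ independent rows of law $\mathcal N(0,\Sigma)$, with $\Sigma_{ii}\le1$. With probability $1-\cO(e^{-\Omega(n)})$, all $x$ satisfy
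\[ \|\Sigma^{1/2}x\|\le 4\|Kx\|/\sqrt n+36\sqrt{\ln(N)/n}\;\|x\|_1 . \]
\item[(e)] \cite{DF} Let $v$ be a uniform unit vector in $\R^d$ and $k\le d-4$. The first $k$ coordinates of $\sqrt d\,v$ have distance at most $2(k+3)/(d-k-3)$ from $\mathcal N(0,I_k)$.
\end{enumerate}
\end{lem}

\subsection{Energy of a shift}
Let $P\succ0$ and let $F$ be a matrix with $N$ rows. For $y\ge0$ define
\[ V(y)=(P+C(y))^{-1}F,\qquad E(y)=\langle F,V(y)\rangle . \]
We use the semi-norms $|V|_i=\|C_i^{1/2}V\|_F$ and the concave function $\Phi(V)=2\langle F,V\rangle-\langle V,PV\rangle$. Put
\[ h_i(y)=y_i\,|V(y)|_i^2,\qquad \lambda(y)=\textstyle\sum_ih_i(y). \]
Since $E=\langle V,PV\rangle+\lambda$ at $V=V(y)$, we have $\lambda\le E$ and $\Phi(V(y))=E(y)+\lambda(y)$.

\begin{lem}
For all $y,y^*\ge0$, all $y^+$ with positive entries, and all $V$,
\begin{align}
E(y^*)&\ge\Phi(V)-\textstyle\sum_iy^*_i\,|V|_i^2,\label{eq:dual}\\
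E(y^+)&\le E(y)-\lambda(y)+\textstyle\sum_ih_i(y)\,y_i/y_i^+ .\label{eq:primal}
\end{align}
\end{lem}
\pf The right side of \eqref{eq:dual} is a concave quadratic in $V$. Its maximum is $E(y^*)$, attained at $V(y^*)$. For \eqref{eq:primal}, let $V=V(y)$ and $W=V(y^+)$. From $F=PV+C(y)V$ we get
\[ 2\langle F,W\rangle\le\langle V,PV\rangle+\langle W,PW\rangle+\sum_i\Big(\frac{y_i^2}{y_i^+}|V|_i^2+y_i^+|W|_i^2\Big). \]
The left side is $2E(y^+)$, and the terms in $W$ on the right add up to $E(y^+)$.\qed

\section{The Proposed Method}
\begin{thm}\label{thm:upper}
Let $k\in\{1,\dots,m\}$ and $0<\varepsilon\le1/100$. Put
\[ \rho=\max\{1,\,m^{1/p}/k^{2+1/p}\},\qquad \cL=\ln(mN\kappa/\varepsilon). \]
Algorithm~\ref{algo:main} makes $\cO(k\,\varepsilon^{-11}\cL^6)$ solves of precision $b=\cO(\cL/\varepsilon)$, with constants depending only on $p$. With probability at least $1-10^{-6}$ it returns a repair $y$ with
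\[ \|y\|_p\le(1+25\varepsilon)\cdot\min\{\OPT_k,\ \rho\cdot\OPT\}. \]
In particular, $\rho=1$ for $k\ge m^{1/(2p+1)}$.
\end{thm}

\paragraph{Overview}
The method keeps a repair $y^\circ$ and tries to shrink it, in three steps.
\begin{enumerate}
\item From $y^\circ$ we build an auxiliary matrix $Z(y)$, whose largest eigenvalue tells whether $y$ is a repair.
\item By reweighting, we minimize a given weighted trace of $Z(y)$ under a budget on $\|y\|_p$.
\item We pass from weighted traces to the largest eigenvalue.
\end{enumerate}

\subsection{Construction of the auxiliary matrix}
Let $y^\circ$ be a repair with positive entries. Define
\[ Q=2C(y^\circ),\qquad P=A+Q,\qquad Z(y)=Q^{1/2}(P+C(y))^{-1}Q^{1/2}. \]
A product with $Z(y)$ costs one solve, with the shift $2y^\circ+y$.

\begin{lem}\label{lem:Z}
For $y\ge0$ we have $0\prec Z(y)\preceq2I$, and $Z$ is convex in the semi-definite order. If $y$ is a repair, then $Z(y)\preceq I$. If $Z(y)\preceq(1+\eta)I$ with $\eta\ge0$, then $y+2\eta y^\circ$ is a repair.
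\end{lem}
\pf We have $P\succeq Q/2\succ0$, and matrix inversion is convex. Moreover, $Z(y)\preceq(1+\eta)I$ is equivalent to $A+Q+C(y)\succeq Q/(1+\eta)$. For $\eta=0$ this says that $y$ is a repair. In general it implies $A+C(y)+\eta Q\succeq0$.\qed

\subsection{Reweighting iteration}
Let $F$ be such that $E(y)\le2$ for all $y\ge0$, and let $\beta>0$ be a budget. We write $y_i=\beta w_i^{1/p}$ for a probability vector $w$, so that $\|y\|_p=\beta$. The parameters are
\[ \varphi=\frac{\varepsilon}{8m},\qquad \ell=\ln\frac{25m}{\varepsilon},\qquad T=\Big\lceil\frac{13k\ell}{\varepsilon}\Big\rceil,\qquad J=\Big\lceil\frac{4p}{\varepsilon^2}\Big\rceil T . \]
Algorithm~\ref{algo:rew} uses estimates $\hat h_i$ with
\begin{equation}\label{eq:est}
0\le\hat h_i\le h_i(y)\le(1+\varepsilon/4)\max\{\hat h_i,\varepsilon\varphi\}.
\end{equation}
Section~\ref{sec:entire} explains how they are computed.

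\begin{algorithm}[ht]
\caption{Reweighting}\label{algo:rew}
\begin{algorithmic}[1]
\Procedure{Reweight}{$F,\beta$}
\State $w:=(1/m,\dots,1/m)$
\For{$t=0,\dots,J-1$}
\State Compute $\hat h$ at $y=\beta w^{1/p}$, and put $\sigma:=2\varepsilon+\sum_i\hat h_i$
\State $w_i':=\max\{w_i,\ \hat h_i/\sigma,\ \varphi\}$ for all $i$
\State $w:=w'/\sum_iw_i'$
\EndFor
\State \Return $\beta w^{1/p}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Call $y^*\ge0$ a \emph{competitor} if $e^{3\varepsilon}\rho\|y^*\|_p\le\beta$, or if $y^*$ has at most $k$ non-zero entries and $e^{3\varepsilon}\|y^*\|_p\le\beta$.

\begin{lem}\label{lem:rew}
The result $y$ of Algorithm~\ref{algo:rew} satisfies $E(y)\le E(y^*)+4\varepsilon$ for every competitor $y^*$.
\end{lem}
\pf An index $t$ refers to step $t$, and $E_J$ is the energy of the result. From \eqref{eq:est} and $\lambda\le2$ we get
\[ \lambda_t+\varepsilon\le\sigma_t\le\lambda_t+2\varepsilon\le3 . \]
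Let $D_t=\sum_i(w_i'-w_i)$ be the mass added in step $t$, and let $D_{-1}=0$. Then $D_t\le2$. At the start of step $t$ we have $w_i\ge\varphi/(1+D_{t-1})\ge\varphi/3$.

\emph{Added mass lowers the energy.} Split $D_t=D_t'+D_t''$, where $D_t'$ comes from the indices with $w_i'=\hat h_i/\sigma$. The remaining mass only restores the floor $\varphi$. Hence $D_t''\le m\varphi D_{t-1}=\varepsilon D_{t-1}/8$.

Let $\nu=(1+D_t)^{1/p}\in[1,1+D_t/p]$. The next iterate $y^+$ satisfies
\[ \frac{y_i}{y_i^+}=\nu\Big(\frac{w_i}{w_i'}\Big)^{1/p}\le\nu\Big(1-\frac{w_i'-w_i}{p\,w_i'}\Big). \]
The indices counted in $D_t'$ have $h_i\ge\sigma_tw_i'$. So \eqref{eq:primal} gives
\[ E_{t+1}-E_t\le\frac{\lambda_tD_t-\sigma_tD_t'}{p}\le\frac{-\varepsilon D_t+3D_t''}{p}\le\frac{\varepsilon}{p}\Big(\frac38D_{t-1}-D_t\Big). \]
Summing from $0$, and from any $t$, yields
\[ \textstyle\sum_tD_t\le4p/\varepsilon\qquad\text{and}\qquad E_J\le E_t+\varepsilon . \]

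\emph{A quiet window.} By the choice of $J$, some window of $T$ consecutive steps has $\sum D_t\le\varepsilon$. From now on $t$ ranges over this window. Let $\gamma_{t,i}=w_i'/w_i\ge1$ in step $t$. Let $\bar w_i$ be the weight at the start of the window, multiplied by $\prod_t\gamma_{t,i}$. Then $w_i'\le\bar w_i$ throughout the window, and
\[ \textstyle\sum_i\bar w_i=\prod_t(1+D_t)\le e^{\varepsilon},\qquad \sum_t\ln\gamma_{t,i}\le\ln(3e^\varepsilon/\varphi)\le\ell . \]
By \eqref{eq:est} we have $h_i\le e^\varepsilon\sigma_tw_i'$. This and H\"older's inequality give, respectively,
\begin{equation}\label{eq:rows}
|V_t|_i^2\le\frac{e^\varepsilon\sigma_t}{\beta}\,\gamma_{t,i}^{1/p}\,\bar w_i^{1-1/p},\qquad \sum_iy_i^*\,\bar w_i^{1-1/p}\le e^\varepsilon\|y^*\|_p .
\end{equation}

\emph{Sparse competitors.} The sum of $\ln\gamma_{t,i}$ over the window and over the support of $y^*$ is at most $k\ell\le\varepsilon T$. So in some step $t$ we have $\gamma_{t,i}\le e^\varepsilon$ on the whole support. Then \eqref{eq:rows} gives $\sum_iy_i^*|V_t|_i^2\le\sigma_t$. By \eqref{eq:dual},
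\[ E(y^*)\ge E_t+\lambda_t-\sigma_t\ge E_J-3\varepsilon . \]

\emph{General competitors.} At least $T/2$ steps of the window have $D_t\le2\varepsilon/T$. Let $\bar V,\bar E,\bar\lambda,\bar\sigma$ be the averages over these steps. In these steps $\gamma_{t,i}\le1+48m/T\le\Gamma:=49m/k$. Since $e^x\le1+xe^x$, they satisfy
\[ \gamma_{t,i}^{1/(2p)}\le1+\tfrac12\Gamma^{1/(2p)}\ln\gamma_{t,i}. \]
The triangle inequality and \eqref{eq:rows} now give
\[ |\bar V|_i^2\le\frac{e^\varepsilon}{\beta}\,\bar w_i^{1-1/p}\big(\sqrt{\bar\sigma}+\xi\big)^2,\qquad \xi:=\frac{\sqrt3\,\ell\,\Gamma^{1/(2p)}}{T}. \]
The choice of $T$ ensures $\xi^2\le\varepsilon^2\rho$. By Cauchy--Schwarz,
\[ (\sqrt{\bar\sigma}+\xi)^2\le(\bar\sigma+\varepsilon)(1+\xi^2/\varepsilon)\le(\bar\sigma+\varepsilon)e^\varepsilon\rho . \]
Hence $\sum_iy_i^*|\bar V|_i^2\le\bar\sigma+\varepsilon$. As $\Phi$ is concave, \eqref{eq:dual} yields $E(y^*)\ge\bar E+\bar\lambda-\bar\sigma-\varepsilon\ge E_J-4\varepsilon$.\qed

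\subsection{From traces to the largest eigenvalue}\label{sec:mmw}
Put $\eta=\varepsilon/8$ and $R=\lceil16\varepsilon^{-2}\ln(2N)\rceil$. For $r=1,\dots,R$ define
\[ S_r=\eta\sum_{s<r}Z(y^{(s)}),\qquad X_r=\frac{e^{S_r}}{\tr e^{S_r}},\qquad y^{(r)}=\textsc{Reweight}(Q^{1/2}X_r^{1/2},\beta). \]
The energy in call $r$ is $E(y)=\langle X_r,Z(y)\rangle\le2$. Let $\bar y$ be the average of the $y^{(r)}$, so that $\|\bar y\|_p\le\beta$.

\begin{lem}\label{lem:mmw}
If some repair is a competitor, then $Z(\bar y)\preceq(1+5\varepsilon)I$.
\end{lem}
\pf By Lemma~\ref{lem:Z}, a repair has energy at most $1$ in every call. So Lemma~\ref{lem:rew} gives $\langle X_r,Z(y^{(r)})\rangle\le1+4\varepsilon$. The Golden--Thompson inequality and $e^{\eta Z}\preceq I+\eta Z+4\eta^2I$ show that
\[ \tr e^{S_{r+1}}\le\tr e^{S_r}\cdot\exp\big(\eta(1+4\varepsilon)+4\eta^2\big). \]
Therefore $\|S_{R+1}\|/(\eta R)\le1+4\varepsilon+4\eta+\ln(N)/(\eta R)\le1+5\varepsilon$. By convexity, $Z(\bar y)\preceq S_{R+1}/(\eta R)$.\qed

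\subsection{Entire Method}\label{sec:entire}
\begin{algorithm}[ht]
\caption{Repair}\label{algo:main}
\begin{algorithmic}[1]
\State $y^\circ:=(\kappa,\dots,\kappa)$
\While{$\|y^\circ\|_p\ge1$}
\State Compute $\bar y$ as in Section~\ref{sec:mmw}, with $\beta:=(1-15\varepsilon)\|y^\circ\|_p$
\State Compute $\theta$ with $\big|\theta-\|Z(\bar y)\|\big|\le\varepsilon$, by power iteration on $I+Z(\bar y)$
\If{$\theta>1+6\varepsilon$} \Return $y^\circ$ \EndIf
\State $y^\circ:=\bar y+14\varepsilon y^\circ$
\EndWhile
\State \Return $0$ \Comment{$A$ is positive definite}
\end{algorithmic}
\end{algorithm}

The next two paragraphs prove Theorem~\ref{thm:upper}.

\paragraph{Correctness of the algorithm}
Assume that all estimates are as accurate as stated. The initial $y^\circ$ is a repair. If the test is passed, then $\|Z(\bar y)\|\le1+7\varepsilon$, so the new $y^\circ$ is a repair by Lemma~\ref{lem:Z}. Its norm is at most $1-\varepsilon$ times the old one. Hence the loop runs $\cO(\cL/\varepsilon)$ times.

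If the test fails, then by Lemma~\ref{lem:mmw} no repair is a competitor. This means
\[ (1-15\varepsilon)\|y^\circ\|_p\le e^{3\varepsilon}\min\{\OPT_k,\rho\cdot\OPT\}, \]
and $e^{3\varepsilon}/(1-15\varepsilon)\le1+25\varepsilon$. If instead the loop ends, then $A\succeq-C(y^\circ)\succ-I$. By the scaling of $A$ this forces $A\succ0$.

\paragraph{Probability and number of solves}
The quantities to be estimated are
\[ h_i(y)=y_i\,\big\|C_i^{1/2}(P+C(y))^{-1}Q^{1/2}e^{S_r/2}\big\|_F^2\ \big/\ \big\|e^{S_r/2}\big\|_F^2 . \]
In each step we apply Lemma~\ref{lem:tools}(b) to all these norms, with one fresh Gaussian matrix of $\cO(\cL/\varepsilon^2)$ columns. By a union bound, with probability $1-10^{-6}$ all sketches have relative error at most $\varepsilon/50$ and all power iterations succeed.

We have $\|S_r\|=\cO(\cL/\varepsilon)$. So $e^{S_r/2}$ can be applied by a Taylor polynomial of degree $\cO(\cL/\varepsilon)$, and each product with $S_r$ costs at most $R$ solves. The entries of $y^\circ$ stay between $\varphi/4$ and $m\kappa$. Hence every system is positive definite, with eigenvalues between $e^{-\cO(\cL)}$ and $e^{\cO(\cL)}$. Errors of the solver grow by at most $e^{\cO(\cL/\varepsilon)}$ in the polynomial and in the power iteration.

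Thus $b=\cO(\cL/\varepsilon)$ makes all additive errors smaller than $\varepsilon^2\varphi/100$. We subtract this amount from each estimate, divide by $1+\varepsilon/20$, and replace negative values by zero. The result satisfies \eqref{eq:est}. The number of solves is of order
\[ \frac{\cL}{\varepsilon}\cdot R\cdot J\cdot\frac{\cL}{\varepsilon^2}\cdot\frac{\cL}{\varepsilon}\cdot R=\cO\big(k\,\varepsilon^{-11}\cL^6\big). \]
This completes the proof.\qed

For block repair, the work besides the solves consists of entry-wise vector operations and sums. The method therefore parallelizes as well as the solver does.

\section{The Lower Bound}
In this section a method may use arbitrary non-negative diagonal shifts, both in its queries and in its result. This includes block shifts.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all large $N$. Let $k$ be an integer with $1\le k\le cN^{1/13}$, and let $b\ge\log_2N$. Divide the coordinates into consecutive blocks of size $d=10^6k^4$, the last one possibly smaller. There are a random symmetric matrix $A$ and a $b$-bit solver such that, for every randomized method with at most $ck/(b\ln N)$ queries, with probability at least $0.95$:
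\begin{enumerate}
\item the eigenvalues of $A$ have absolute values in $[1,N^8]$;
\item there is a repair that equals $2kN$ on $k$ blocks and zero elsewhere;
\item the method does not return a repair $y$ with $\|y\|_1\le cN^2/(k^9\ln N)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:lower}
Fix $p$, let $N$ be large, and let $b\ge\log_2N$. Consider methods that succeed with probability $2/3$ on every input with $\kappa=N^8$.
\begin{enumerate}
\item[(a)] Let $N\ge k^{16p}$, with blocks of size $10^6k^4$. Finding a block repair of norm at most $2\cdot\OPT_k$ takes $\Omega(k/(b\ln N))$ queries.
\item[(b)] If $q\ge1$ queries suffice to find a diagonal repair of norm at most $\alpha\cdot\OPT$, then
\[ \alpha=\Omega\bigg(\frac{N^{1/p}}{(q\,b\ln N)^{10+5/p}\,\ln N}\bigg). \]
\end{enumerate}
\end{cor}
\pf We have $\|y\|_p\ge N^{1/p-1}\|y\|_1$, while the repair in item 2 has norm $2kN(kd)^{1/p}$. So with probability $0.95$, the method returns no repair or one that is worse by a factor
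\[ \Omega\big(N^{1/p}/(k^{10+5/p}\ln N)\big). \]
This remains true when each block shift is counted once in the norm. In (a) the factor tends to infinity with $N$. For (b) take $k=\lceil qb\ln(N)/c\rceil$. If this exceeds $cN^{1/13}$, the claim follows from $\alpha\ge1$.\qed

For $b=\Theta(\log N)$, part (a) matches Theorem~\ref{thm:upper} up to logarithms. To read part (b), note that every repair of an indefinite matrix has an entry of size at least $|\lambda_{\min}(A)|$. So the least uniform shift already achieves $\alpha=N^{1/p}$.

\paragraph{Overview}
We prove Theorem~\ref{thm:lower} in three steps.
\begin{enumerate}
\item We hide a chain of $k$ blocks in $A$. Every small repair reveals the last one.
\item We imitate each query by $\cO(b\ln N)$ local steps.
\item We show that $k$ local steps are unlikely to reveal the last block.
\end{enumerate}

\subsection{Construction of the hard matrix}
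Put
\[ n=\lfloor N/(2\cdot10^{16}k^9)\rfloor,\qquad L=10^{10}nk^4,\qquad c_0=10^{-6}. \]
For small $c$ and large $N$ we have $n\ge d$ and $n\ge2\ln(N)/c_0$. Also $kLd\le N/2$.

There are $k$ \emph{layers}, each consisting of $L$ blocks of $d$ coordinates. In layer $j$ choose a uniform block $I_j$, and a uniform unit vector $v_j\in\R^{Ld}$ supported on it. Let $W_j$ and $\tilde U_j$ be Gaussian $n\times Ld$ matrices. Let $W_0\in\R^{n\times1}$ be Gaussian and $v_0=1$. All these choices are independent. Define
\begin{equation}\label{eq:plant}
U_j=\tilde U_j(I-v_jv_j\tp)+W_{j-1}v_{j-1}v_j\tp ,
\end{equation}
so that $U_jv_j=W_{j-1}v_{j-1}$. Given the vectors $v_j$, each $U_j$ by itself is Gaussian. Let
\[ M=\begin{pmatrix}U_1\\-W_1&U_2\\&\ddots&\ddots\\&&-W_{k-1}&U_k\end{pmatrix},\qquad f=\begin{pmatrix}W_0\\0\\\vdots\\0\end{pmatrix}. \]
Then $Mv=f$ for $v=(v_1,\dots,v_k)$. The matrix $A$ is that of the quadratic form
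\[ N^3\|\zeta-NM\tp z\|^2+\|\zeta\|^2+\|z\|^2-N^3(f\tp z)^2,\qquad \zeta\in\R^{kLd},\ z\in\R^{kn}, \]
extended by an identity block to order $N$.

Consider a shift $y\ge0$, and let $y''$ be its part on $z$. The $\zeta$-block of $A+\diag(y)$ is diagonal and positive. Its Schur complement on $z$ is $N^2(B_y-Nff\tp)$, where
\begin{equation}\label{eq:schur}
B_y=M\diag(\omega)M\tp+N^{-2}\diag(1+y''),\qquad \frac1{\omega_i}=\frac1{N^3}+\frac1{1+y_i}.
\end{equation}
So $y$ is a repair if and only if $f\tp B_y^{-1}f\le1/N$. By the formula for a weighted least-norm solution, this holds if and only if there are $x,r$ with
\begin{equation}\label{eq:flow}
Mx+r=f,\qquad \sum_i\frac{x_i^2}{\omega_i}+N^2\sum_l\frac{r_l^2}{1+y_l''}\le\frac1N .
\end{equation}
Call $y$ \emph{small} if $N+\|y\|_1\le c_0Nn/\ln N$. For small $c$, the bound in item 3 of the theorem implies this.

\begin{lem}\label{lem:gap}
With probability at least $0.99$, we have $\|M\|,\|f\|\le N$, items 1 and 2 of Theorem~\ref{thm:lower} hold, and every small repair has $1+y_i\ge N/4$ for some $i\in I_k$.
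\end{lem}
\pf The norm bounds follow from Markov's inequality for the squared Frobenius norms. The shift $2kN$ on $I_1,\dots,I_k$ gives $1/\omega_i\le1/(kN)$ there. So $x=v$ and $r=0$ satisfy \eqref{eq:flow}, which proves item 2.

Given the vectors $v_j$, the matrix $[W_{j-1},-U_j]$ has independent, identically distributed normal rows with entries of variance $1$. With probability $1-o(1)$, Lemma~\ref{lem:tools}(d) holds for all $k$ of these matrices. Let $y$ be a small repair, with $x,r$ as in \eqref{eq:flow}. From $\omega_i\le1+y_i$ and Cauchy--Schwarz we get
\[ \|x\|_1^2\le c_0n/\ln N,\qquad \|r\|^2\le c_0n/N^2 . \]
Let $x_{(j)}$ and $r_{(j)}$ be the parts in layer $j$ and block row $j$. Put $x_{(0)}=1$ and $t_j=v_j\tp x_{(j)}$. Then $r_{(j)}=W_{j-1}x_{(j-1)}-U_jx_{(j)}$. By \eqref{eq:plant}, the left side of Lemma~\ref{lem:tools}(d) at the vector $(x_{(j-1)},x_{(j)})$ equals
\[ \big(\|x_{(j-1)}-t_jv_{j-1}\|^2+\|x_{(j)}-t_jv_j\|^2\big)^{1/2}\ge|t_{j-1}-t_j| . \]
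Summing over $j$ gives
\[ |1-t_k|\le4\sqrt{k/n}\,\|r\|+72\sqrt{\ln(N)/n}\,(1+\|x\|_1)\le148\sqrt{c_0}<\tfrac12 . \]
Thus $\sum_{i\in I_k}x_i^2\ge1/4$, and \eqref{eq:flow} forces $1+y_i\ge\omega_i\ge N/4$ for some $i\in I_k$.

The vector $(1,\dots,1)$ is small and has no such entry. So it is not a repair, and $\lambda_{\min}(A)<-1$. The other eigenvalues are at least $1$, because $A-I$ is a semi-definite matrix minus one of rank one. The norm bounds give $\|A\|\le N^8$.\qed

\subsection{Imitation of a solve by local steps}
A \emph{local procedure} knows $W_0$ and learns about $M$ through steps of three kinds:
\begin{itemize}
\item \emph{Left step:} choose $z_1,\dots,z_k$ and receive all $U_j\tp z_j$ and $W_{j-1}\tp z_j$.
\item \emph{Right step:} choose $x_{(1)},\dots,x_{(k)}$ and receive all $U_jx_{(j)}$ and $W_jx_{(j)}$.
\item \emph{Read step:} choose a set of columns of $M$ and receive them.
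\end{itemize}

\begin{lem}\label{lem:sim}
There is a randomized local procedure that answers a query with $\cO(b\ln N)$ steps and reads $\cO(bkn\ln N)$ columns. If $\|M\|,\|f\|\le N$, the answer meets the specification with probability $1-\cO(b/N^3)$.
\end{lem}
\pf A product with $A$ takes one left and one right step.

For a solve, we eliminate $\zeta$, at the cost of one right step, and recover it later with one left step. The Sherman--Morrison formula reduces the Schur system to two systems with $B_y$. The reciprocal of its denominator is $1+Nf\tp(B_y-Nff\tp)^{-1}f$. This has absolute value at most $2^{\cO(b)}$ whenever an accurate answer is due, because the inverse Schur complement is a block of $(A+\diag(y))^{-1}$. Moreover $N^{-2}I\preceq B_y\preceq2^{7b}I$. So it suffices to solve with $B_y$ to $\cO(b)$ bits.

We build a preconditioner by the homotopy of \cite{KLMMS}. For $\mu=2^{7b}$, the matrix $\mu I$ is within a factor $2$ of $B_y+\mu I$. Suppose that a known matrix $\tilde B$ is within a factor $2$ of $B_y+2\mu I$. It is then within a factor $4$ of $B_y+\mu I$. Let $M_i$ denote the columns of $M$. We make $\cO(\ln N)$ left steps to obtain $M\tp\tilde B^{-1/2}g$ for Gaussian vectors $g$. By Lemma~\ref{lem:tools}(b), these determine all the numbers
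\[ \omega_i\,M_i\tp(B_y+\mu I)^{-1}M_i \]
to within a factor $8$. The numbers sum to at most $kn$. So Lemma~\ref{lem:tools}(c) gives a matrix within a factor $2$ of $B_y+\mu I$, from one read step of $\cO(kn\ln N)$ columns. If the sample is larger, the procedure gives up. Each such stage fails with probability $\cO(N^{-3})$.

After $\cO(b)$ stages we have $\mu\le N^{-2}$, and $\tilde B$ is within a factor $4$ of $B_y$. Preconditioned Richardson iteration then gives $\cO(b)$ bits in $\cO(b)$ left and right steps.\qed

\subsection{One link per step}
Consider a local procedure with at most $k$ steps that reads at most $2k^2n$ columns. Let $X_j\subset\R^{Ld}$ be the span of the vectors $x_{(j)}$ submitted so far and of the coordinate vectors of the columns requested in layer $j$. A block $I'$ of layer $j$ is \emph{exposed} once
\[ \tr(\Pi_{X_j}\Pi_{I'})>\delta:=10^{-7}/(nk^2). \]
Exposure is decided when a step is submitted, before it is answered. Reading a column exposes its block.

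The part of $X_j$ orthogonal to the requested coordinate vectors has dimension at most $k$. Hence at most $2k^2n+k/\delta\le0.002L/k$ blocks of a layer are ever exposed.

The next lemma says that an unexposed link cannot be told from noise.

\begin{lem}\label{lem:link}
Fix $1\le j<k$ and condition on $I_j,v_j,I_{j+1}$. Let $K$ be either $[W_j,U_{j+1}]$ or $[W_j,\tilde U_{j+1}]$. Consider an adaptive test that makes at most $k$ products with $K\tp$. It may also multiply $K$ with any vectors whose span $X$ always satisfies $\tr(\Pi_X\Pi_{I_j\cup I_{j+1}})\le2\delta$. Then its acceptance probabilities in the two cases differ by at most $0.006/k$.
\end{lem}
\pf Use the subscript ``in'' for the coordinates in $I_j\cup I_{j+1}$, and ``out'' for the others. In both cases $K_\out$ is Gaussian and independent of $K_\inn$.

\emph{Normalization.} No non-zero vector of $X$ has a vanishing outer part. By Gram--Schmidt we may therefore assume that the right vectors $x^1,x^2,\dots$ have orthonormal outer parts, and that the left vectors are orthonormal. Let $a_l$ be the eigenvalues of $\Pi_{I_j\cup I_{j+1}}$ compressed to $X$. The trace of the form $\|x_\inn\|^2$ on $X$, relative to the form $\|x_\out\|^2$, is
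\begin{equation}\label{eq:faint}
\sum_t\|x^t_\inn\|^2=\sum_l\frac{a_l}{1-a_l}\le4\delta .
\end{equation}

\emph{Right products.} Condition on $K_\inn$ and on the past. Let $Y$ be the span of the earlier left vectors, and $X'$ the span of the earlier $x^t_\out$. Then $(I-\Pi_Y)K_\out(I-\Pi_{X'})$ still has its unconditional law. So the answers are generated as follows, with fresh Gaussian vectors $g$. A new right vector $x$ receives
\[ \Pi_YKx+(I-\Pi_Y)(g+K_\inn x_\inn), \]
where the first term is computed from earlier answers. A new left vector $z$ receives $K_\inn\tp z$ together with
\[ K_\out\tp z=\sum_t\big(z\tp(Kx^t)-(K_\inn\tp z)\tp x^t_\inn\big)\,x^t_\out+(I-\Pi_{X'})g, \]
where the $Kx^t$ are the earlier answers.

Define an \emph{ideal process} by deleting the term $K_\inn x_\inn$ from the first rule. This only shifts Gaussian means. By the chain rule and \eqref{eq:faint}, the Kullback--Leibler divergence between the two processes is at most $2\delta\,\mathbb E\|K_\inn\|^2$. Each half of $K_\inn$ is a Gaussian $n\times d$ matrix with $d\le n$, so $\mathbb E\|K_\inn\|^2\le10n$. By Pinsker's inequality, the real and ideal processes have distance at most $\sqrt{10n\delta}=0.001/k$, in each of the two cases.

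\emph{Left products.} The ideal process uses $K_\inn$ only through the vectors $K_\inn\tp z$. Given $v_{j+1}$, these are independent copies of a row of $K_\inn$, because the rows are independent, identically distributed centred normal vectors and the $z$ are orthonormal. Collect $k$ such copies as $[W,U]$, with $W,U\in\R^{k\times d}$.

In both cases $U$ is Gaussian and independent of $v_{j+1}$. Also, $W(I-v_jv_j\tp)$ has the same law in both cases and is independent of $(U,Wv_j)$. In the first case $Wv_j=Uv_{j+1}$. In the second case $Wv_j$ is Gaussian and independent of $U$. It remains to compare these two laws for given $U$.

Let $\Sigma=UU\tp/d$. By rotation invariance and Lemma~\ref{lem:tools}(e), the law of $Uv_{j+1}$ is within $2(k+3)/(d-k-3)$ of $\mathcal N(0,\Sigma)$. This law is within $2\|\Sigma-I\|_F$ of $\mathcal N(0,I)$: for $\|\Sigma-I\|_F\le1/2$ use Pinsker's inequality, and otherwise the bound is trivial. Since $\mathbb E\|\Sigma-I\|_F^2=k(k+1)/d$, the two ideal processes have distance at most $4k/\sqrt d=0.004/k$. The three distances add up to the claim.\qed

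\begin{lem}\label{lem:chain}
The local procedure exposes $I_k$ with probability at most $0.01$.
\end{lem}
\pf Let $\Pr_j$ be the law in which $U_i$ is given by \eqref{eq:plant} for $i\le j$ and is replaced by $\tilde U_i$ for $i>j$. Thus $\Pr_k$ is the true law. Let $\mathcal E_j$ be the event that the first $j$ steps expose $I_j$. The first step is chosen independently of $I_1$, so $\Pr_1(\mathcal E_1)\le0.002/k$.

Let $1\le j<k$. The laws $\Pr_j$ and $\Pr_{j+1}$ differ only in $U_{j+1}$. Under both, given $I_j,v_j,I_{j+1}$, all matrices other than $W_j,U_{j+1}$ are independent of this pair. So a test can generate them itself and run the procedure.

The test accepts as soon as $\mathcal E_j\cup\mathcal E_{j+1}$ occurs, without answering the exposing step. It never has to answer step $j+1$. Hence it obeys the restrictions of Lemma~\ref{lem:link}. Under $\Pr_j$, the block $I_{j+1}$ is independent of everything the procedure sees. Therefore
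\[ \Pr\nolimits_{j+1}(\mathcal E_{j+1})\le\Pr\nolimits_j(\mathcal E_j\cup\mathcal E_{j+1})+\frac{0.006}{k}\le\Pr\nolimits_j(\mathcal E_j)+\frac{0.008}{k}. \]
Induction gives $\Pr_k(\mathcal E_k)\le0.008$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
The solver returns the answer of Lemma~\ref{lem:sim} whenever that answer meets the specification, and the exact solution otherwise.

From a given method we build a local procedure. It runs the method and answers its queries by Lemma~\ref{lem:sim}. If the result $y$ is small, it finally reads all columns $i$ with $1+y_i\ge N/4$. There are at most $n$ of these. For small $c$, the procedure makes at most $k$ steps and reads at most $2k^2n$ columns.

The event of Lemma~\ref{lem:gap} fails with probability at most $0.01$. On that event, the procedure and the solver give the same answers, except with probability $\cO(k/N^3)\le0.01$. If the method then returns a small repair, the last step exposes $I_k$, by Lemma~\ref{lem:gap}. By Lemma~\ref{lem:chain} this has probability at most $0.01$.\qed

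\section{Conclusions}
With a black-box shifted solver, determining positive definiteness takes polylogarithmically many solves \cite{Neu}. A near-minimal diagonal repair takes polynomially many, in every fixed $p$-norm with $p<\infty$. For block repair we found the worst-case cost of competing with $k$ shifts up to logarithms: it is $k$ solves. For diagonal repair, $N^{1/(2p+1)}$ solves suffice up to logarithms, whatever the inertia of the matrix is.

\paragraph{Promising Directions and Open Questions}
We have not determined the exponent for diagonal repair. Our lower bound on the number of solves is the fifth root of our upper bound.

The lower bound concerns non-negative shifts and solves of finite precision. We do not know whether negative shifts or exact solves help. The hard matrices are also not thin-banded, and a thin-banded matrix can be recovered from a few products. So the bound does not restrict methods that exploit such structure.

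The powers of $\cL$ and $1/\varepsilon$ in Theorem~\ref{thm:upper} are too large for practical use. Most of them come from Section~\ref{sec:mmw} and from the sketches. Replacing these by a few warm-started inverse iterations seems the most direct route to a practical scheme.

\end{document}
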